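# The Limiting Divergence of Arithmetic Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informational divergence of arithmetic distribution matching (ADM) is known to stay bounded as the input grows. This work determines its limit. The setting is exact arithmetic, a binary memoryless source $(a,b)$, and a binary memoryless target $(p,q)$. It is shown that the rescaled source interval converges in law to an explicit, source-independent density if and only if $a\neq p$ and $\ln(a/b),\ln p,\ln q$ are not integer multiples of one number. Apart from $a=p$, this excludes only countably many pairs. Under the same condition, the divergence converges to a constant that depends on the target alone. For $p=0.3$ the constant is $1.145$ bits, while the known bound is $2.2515$ bits. The constant terms of the expected output length and of the expected number of tosses in the Han–Hoshi interval algorithm follow under the same condition.

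## I. Introduction

A *distribution matcher* maps the output of a discrete memoryless source (DMS) invertibly to a sequence that imitates a target DMS. The ADM of Baur and Böcherer [1] does this online. They bound its unnormalized divergence by $\log_2\frac1{p(1-p)}$ and evaluate it numerically for up to $10^4$ input bits. We ask whether this divergence converges, to which value, and whether the value depends on the source.

Optimal fixed-to-variable length matchers are constructed in [2]. For fixed-length matchers the divergence grows logarithmically [3], [4]. Arithmetic coding with symbol costs is studied in [5], and delay bounds are given in [5], [6]. Precise redundancy asymptotics are known for Shannon, Huffman and Tunstall codes [7] and for an idealized arithmetic code [8]. None of these requires the *position* of the source interval among code intervals of comparable width, and ADM depends on exactly this position. The limit theorem in [9] concerns the endpoints before rescaling. For the related interval algorithm, [10] and [11] bound the excess number of coin tosses, and [12] gives first-order rates for general processes. We know of no earlier limit theorem for the rescaled interval with a nonuniform target.

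The main contribution of this work is such a theorem, with a necessary and sufficient condition. It holds along all input lengths and needs no Diophantine assumption. Its proof rests on Bourgain's Fourier decay theorem for products of random variables [13], [14]. The use of sum-product estimates to prove equidistribution of random walks goes back to [15]. We describe the state of the matcher in Section II and prove the limit law in Section III. In Section IV we derive the divergence, the output length and the cost of the interval algorithm. Section V gives numerical values. Two propositions are proved in the appendices.

## II. The State of the Matcher

Let $P_S(0)=a=1-b$ and $P_Z(0)=p=1-q$, with $0<a,p<1$. Information is measured in nats unless bits are stated. Let $H_S$ be the source entropy, and put
$$H=-p\ln p-q\ln q,\qquad H_2=p\ln^2p+q\ln^2q .$$
We write $\bar a=\max(a,b)$, $\underline a=\min(a,b)$ and $\mathrm e(x)=\exp(2\pi ix)$. Constants $C$ may change from line to line. They depend only on $a$, $p$ and parameters declared fixed.

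### A. Interval representation

A source word $s$ of probability $P(s)$ has the source interval $I_s=[x_s,x_s+P(s))$. A word $c$ of target probability $Q(c)$ has the code interval $J_c=[y_c,y_c+Q(c))$. In both cases the symbol $0$ selects the lower part. We call $y_c+pQ(c)$ the *split point* of $J_c$.

The *state* of an interval $I\subseteq[0,1)$ is obtained by rescaling the smallest code interval that contains $I$ to $[0,1)$. Then $I$ becomes $[u,u+\lambda)$, where $(u,\lambda)$ lies in
$$\Omega=\{(u,\lambda):0\le u<p<u+\lambda\le1\}.$$
Let $\mathcal F_n$ be generated by the first $n$ input bits. Let $I_n$ be their source interval and $X_n=(u_n,\lambda_n)$ its state. The smallest code interval containing $I_n$ belongs to the word $c_n$ emitted so far. If the next input bits form the word $v$, the new state is that of the interval with left endpoint $u_n+\lambda_nx_v$ and width $\lambda_nP(v)$.

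Put $w_n=1+\ln(1/\lambda_n)$, and note that $w_{n+1}\le w_n+C$.

**Lemma 1.** There is $\gamma\in(0,1]$ such that for all $n,m\ge0$ and $0<\varepsilon\le1$,
$$\Pr(\lambda_{n+m}<\varepsilon\mid\mathcal F_n)\le C\varepsilon^\gamma+C\bar a^m,\qquad \Pr(\lambda_n<\varepsilon)\le C\varepsilon^\gamma .$$
Moreover, $\mathbb E[w_{n+m}^2\mid\mathcal F_n]\le C+C\bar a^mw_n^2$.

*Proof.* The argument is in the spirit of [6]. A split point is at distance at least $\min(p,q)|J|$ from both ends of its code interval $J$. Hence the split points of code intervals wider than $\ell$ are $\min(p,q)\ell$-separated.

Let $k=\lfloor\ln\varepsilon/\ln\underline a\rfloor$ and $j=\min(k,m)$. If $\lambda_{n+m}<\varepsilon$, then $I_{n+m}$ contains the split point of a code interval wider than $I_{n+m-j}$. At most $C$ such points lie in $I_{n+m-j}$. Each survives $j$ further steps with probability at most $\bar a^j$. This gives the first bound.

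For $n=0$ and $k>m$ the event is impossible, which gives the second bound. The third follows by integrating the first up to $w_{n+m}\le w_n+Cm$. ∎

### B. Termination

Let $y=p-u$ and $z=u+\lambda-p$ be the widths on the two sides of the split point. At the end of the input, the encoder of [1] compares the suffixes $01^j$ and $10^k$, where $j,k\ge0$ are minimal with $pq^j\le y$ and $qp^k\le z$. It appends the one with the larger probability
$$\lambda^*=\max(pq^j,qp^k).$$
Call the resulting codeword $Y$. Its divergence from the target is
$$D_n=\sum_cP_Y(c)\ln\frac{P_Y(c)}{Q(c)}=\mathbb E\ln\frac{\lambda_n}{\lambda_n^*}.\tag{1}$$
Since $y\le\lambda^*/q$ and $z\le\lambda^*/p$, we have $1\le\lambda/\lambda^*\le1/(pq)$, which is [1, Proposition 1]. The function $\lambda^*$ is continuous off the lines $y=pq^j$ and $z=qp^k$. Requiring strict inequalities in the choice of $j,k$ changes it only on these lines and affects none of the limits in Section IV.

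### C. Two martingales

For a word $c$ with $k$ zeros and $l$ ones, put $Z(c)=qk-pl$. To each $c$ attach the tent function that vanishes outside $J_c$, has slope $q$ on $J_{c0}$, and has slope $-p$ on $J_{c1}$. The sum $\tau_p$ of all these tents is a biased Takagi function [16]. It is continuous, vanishes at $0$ and $1$, and satisfies
$$\tau_p(y_c+Q(c)y)=\tau_p(y_c)+Q(c)\big(Z(c)y+\tau_p(y)\big),\qquad0\le y\le1.\tag{2}$$
Define $\tau_a$ in the same way from the source intervals.

Write $f[I]$ for the difference quotient of $f$ over the interval $I$. Difference quotients along $I_n$ are martingales. We use
$$U_n=\tau_a[I_n],\qquad V_n=\tau_p[I_n].$$
By (2), $U_n$ is the number of input zeros minus $an$, and $V_n=Z(c_n)+\tau_p[u_n,u_n+\lambda_n]$.

The tents of depth below $m$ contribute at most $m$ to $|\tau_p[I]|$. The others contribute at most $C\max(p,q)^m/|I|$. Thus $|\tau_p[I]|\le C(1+\ln(1/|I|))$, and
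$$|V_n-Z(c_n)|\le Cw_n,\qquad|V_{n+1}-V_n|\le Cw_n.\tag{3}$$

## III. The Limit Law

### A. Statement

Define a measure on $\Omega$ by
$$d\mu=\frac{du\,d\lambda}{H\lambda}=\frac{dy\,dz}{H(y+z)},\qquad0<y\le p,\quad0<z\le q.$$
The rectangle $(0,y]\times(0,z]$ has mass
$$G(y,z)=\frac{(y+z)\ln(y+z)-y\ln y-z\ln z}{H}.\tag{4}$$
Since $G(p,q)=1$, $\mu$ is a probability measure. Our condition is the following.

> **(C)** $a\neq p$, and $\ln(a/b)$, $\ln p$, $\ln q$ are not all integer multiples of one real number.

**Theorem 1.** The state $X_n$ converges in law to $\mu$ if and only if (C) holds.

The ratio $\ln p/\ln q$ is rational for only countably many $p$. For each of these, the second part of (C) fails for only countably many $a$.

If $p\ne\frac12$ is rational, then (C) holds for *every* source $a\ne p$. Indeed, $p$ and $q$ have the same reduced denominator, so $p^i=q^j$ forces $i=j$.

### B. Two estimates

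The first estimate says that the width cannot concentrate.

**Proposition 1.** Assume (C). There are $C$ and $\kappa\in(0,1]$ such that for every $r>0$ and all $n\ge n_0(r)$,
$$\sup_t\Pr(|\ln\lambda_n-t|\le r)\le Cr^\kappa .$$

The second says that averaging over the state damps every function of high frequency.

**Proposition 2.** Assume (C). Fix $K\ge2$ and an interval $B\subseteq[1/K,1]$, and put
$$T_nf(\xi)=\mathbb E\big[\mathbf 1_B(\lambda_n)\,\mathrm e(\xi u_n)f(\lambda_n\xi)\big].$$
There are $C,\delta>0$ such that for every $R\ge1$, all $n\ge n_0(R)$ and all $f\in L^2(\mathbb R)$,
$$\int_{R/K\le|\xi|\le KR}|T_nf(\xi)|^2\,d\xi\le CR^{-2\delta}\|f\|_2^2 .$$

The proofs are in Appendices A and B.

### C. Proof of Theorem 1

If $a=p$, then $X_n=(0,1)$ for all $n$. If the three logarithms lie in $d\mathbb Z$, then $\ln\lambda_n\in n\ln b+d\mathbb Z$. In that case $|\mathbb E\,\mathrm e(\ln\lambda_n/d)|=1$, whereas the corresponding value under $\mu$ is less than $1$. So (C) is necessary.

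Now assume (C). The interior of $\Omega$ has full $\mu$-measure. It therefore suffices to prove $\mathbb E\phi(X_n)\to\int\phi\,d\mu$ for a fixed $C^1$ function $\phi$ with compact support in the interior.

*1) The mean over positions.* For $0<\ell\le1$ put
$$h_\ell(y)=\sum_c\phi\Big(\frac{y-y_c}{Q(c)},\frac{\ell}{Q(c)}\Big).$$
At most one term is nonzero. If $[y,y+\ell)\subseteq[0,1)$, then $h_\ell(y)$ is $\phi$ evaluated at the state of this interval. With $\psi(\lambda)=\int\phi(u,\lambda)\,du$ we have
$$\int h_\ell=\sum_cQ(c)\,\psi(\ell/Q(c)).$$
This is a renewal sum for steps $\ln(1/p)$ and $\ln(1/q)$, taken with probabilities $p$ and $q$. The mean step is $H$. By the key renewal theorem [17, Ch. XI], $\int h_\ell-A(\ell)\to0$ as $\ell\to0$, where

- $A(\ell)=\int\phi\,d\mu$ if $\ln p/\ln q$ is irrational;
- $A(\ell)=\frac dH\sum_{j\in\mathbb Z}\psi(\ell e^{jd})$ if $\ln p$ and $\ln q$ generate $d\mathbb Z$.

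In both cases $A(\ell/Q(c))=A(\ell)$ for every $c$.

In the second case, $A$ is a periodic Lipschitz function of $\ln\ell$ with mean $\int\phi\,d\mu$. By (C), $\ln(a/b)/d$ is irrational. The nonconstant Fourier coefficients of $\ln|I_n|$ modulo $d$ have modulus $|a\,\mathrm e(j\ln(a/b)/d)+b|^n$, which tends to zero. Hence in both cases
$$\mathbb EA(|I_n|)\to\int\phi\,d\mu.\tag{5}$$

*2) The remainder has high frequency.* Put
$$g_\ell(y)=h_\ell(y)-A(\ell)\big(1-\operatorname{dist}(y,[0,1])/\ell\big)^+ .$$
This function is bounded by $C$ and supported in $[-1,2]$. It satisfies
$$|g_\ell(y)-g_{\ell'}(y')|\le C|y-y'|/\ell+C|\ln(\ell/\ell')|.\tag{6}$$

We claim that the mean of $g_\ell$ over any interval of width $N\ell$ tends to zero as $N\to\infty$, uniformly in the interval and in $\ell$. This is clear when $\sqrt N\ell\ge1$. Otherwise, tile $[0,1)$ by the maximal code intervals of width at most $\sqrt N\ell$. Each has width at least $\min(p,q)\sqrt N\ell$. By self-similarity, the mean of $g_\ell$ over such a tile $J_c$ is
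$$\int h_{\ell/Q(c)}-A(\ell/Q(c))+O(N^{-1/2})=o(1).$$
Incomplete tiles and the part outside $[0,1]$ contribute $O(N^{-1/2})$. This proves the claim.

Fix a Schwartz function $\rho$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\rho_t(y)=\rho(y/t)/t$ and
$$\tilde g_\ell=g_\ell*(\rho_{\ell/K}-\rho_{K\ell}).$$
By (6), $\|g_\ell-g_\ell*\rho_{\ell/K}\|_\infty\le C/K$. Averaging $\rho_{K\ell}$ over windows of width $\sqrt K\ell$ changes it by $O(K^{-1/2})$ in $L^1$. The claim therefore gives $\|g_\ell*\rho_{K\ell}\|_\infty\to0$ as $K\to\infty$, uniformly in $\ell$.

Given $\varepsilon\in(0,1)$, we can thus choose $K$ such that for every $\ell$,
$$\|g_\ell-\tilde g_\ell\|_\infty\le\varepsilon,\qquad\|\tilde g_\ell\|_2\le C,\tag{7}$$
and the spectrum of $\tilde g_\ell$ lies in $1/(K\ell)\le|\xi|\le2K/\ell$.

*3) Cancellation.* Let $v$ consist of the $L$ input bits after time $n$. It is independent of $X_n$, and
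$$\mathbb E\phi(X_{n+L})=\mathbb EA(|I_{n+L}|)+\mathbb E\,g_{\lambda_nP(v)}(u_n+\lambda_nx_v).\tag{8}$$

In the last term, discard the event $\lambda_n<\varepsilon$. Partition $[\varepsilon,1]$ into finitely many intervals $B$ on which $\ln\lambda$ varies by at most $\varepsilon$, and pick $\lambda_B\in B$. On the event $\lambda_n\in B$, replace $g_{\lambda_nP(v)}$ by $\tilde g_{\lambda_BP(v)}$. By Lemma 1, (6) and (7), these changes cost at most $C\varepsilon^\gamma$.

Group the words $v$ into at most $L+1$ classes according to the value of $P(v)$. Discarding the classes of probability below $L^{-2}$ costs at most $C/L$.

Consider a remaining class $\mathcal T$, with $P(v)=1/R$. Then $|\mathcal T|\ge R/L^2$ and $R\ge\bar a^{-L}$. Put $K'=2K/\varepsilon$ and
$$f(\xi)=\mathbf 1\{|\xi|\le K'R\}\,\frac1{|\mathcal T|}\sum_{v\in\mathcal T}\mathrm e(\xi x_v).$$
The points $x_v$ are $1/R$-separated. Majorize the indicator by a multiple of a Fejér kernel whose Fourier transform is supported in $(-1/R,1/R)$. The cross terms then vanish, so $\|f\|_2^2\le CK'R/|\mathcal T|\le CK'L^2$.

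For $g=\tilde g_{\lambda_B/R}$, Fourier inversion gives
$$\mathbb E\big[\mathbf 1_B(\lambda_n)g(u_n+\lambda_nx_v)\mid v\in\mathcal T\big]=\int\hat g(\xi)\,T_nf(\xi)\,d\xi .$$
The spectrum of $g$ lies in $R/K'\le|\xi|\le K'R$. By Proposition 2 with $K'$ and the Cauchy–Schwarz inequality, the integral is at most $C_\varepsilon LR^{-\delta}$ for large $n$. Here $C_\varepsilon$ and $\delta>0$ do not depend on $L$. With (5) and (8) we obtain
$$\limsup_{n\to\infty}\Big|\mathbb E\phi(X_n)-\int\phi\,d\mu\Big|\le C\varepsilon^\gamma+\frac CL+C_\varepsilon L\bar a^{\delta L}.$$
Let $L\to\infty$ and then $\varepsilon\to0$. ∎

## IV. Analysis

### A. Informational divergence

Put $\alpha=\ln(1/p)$ and $\beta=\ln(1/q)$.

**Proposition 3.** Under (C), $D_n$ converges to
$$D_\infty(p)=\ln\frac1{pq}-1-\frac{H_2}{2H}+\int_0^\infty G\big(pq^{\lceil t/\beta\rceil},\,qp^{\lceil t/\alpha\rceil}\big)\,dt,\tag{9}$$
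where $G$ is given by (4). In particular, the limit does not depend on the source.

*Proof.* The function $\ln(\lambda/\lambda^*)$ is bounded and $\mu$-almost everywhere continuous. By (1) and Theorem 1, $D_n\to\int\ln(\lambda/\lambda^*)\,d\mu$.

The function $\ln x/x$ has the second antiderivative $\frac12x\ln^2x-x\ln x+x$. This gives
$$\int\ln\lambda\,d\mu=-1-\frac{H_2}{2H}.$$
Almost everywhere we have $j,k\ge1$ and
$$-\ln\lambda^*=\ln\frac1{pq}+\min\big((j-1)\beta,(k-1)\alpha\big).$$
For almost every $t>0$, the minimum exceeds $t$ exactly when $y<pq^{\lceil t/\beta\rceil}$ and $z<qp^{\lceil t/\alpha\rceil}$. Integrating over $t$ gives (9). ∎

As $p\to0$, we have $H_2/(2H)=(\alpha-1)/2+o(1)$. The integral in (9) is at most $\int_0^\infty G(pe^{-t},p)\,dt=O(p/H)=o(1)$. Hence
$$D_\infty(p)=\tfrac12\ln(1/p)-\tfrac12+o(1).$$
For strongly biased targets, the limit is asymptotically half of the bound in [1].

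### B. Rate

Proposition 2 of [1] gives the first-order term of the expected output length $\mathbb E\ell(Y)$. We can now add the constant term. Let $r(u,\lambda)=Z(c')-\tau_p[u,u+\lambda]$, where $c'$ is the suffix appended in state $(u,\lambda)$.

**Proposition 4.** Under (C),
$$\mathbb E\ell(Y)=\frac{nH_S}H+\frac1H\Big(D_\infty(p)-\ln\frac qp\int r\,d\mu\Big)+o(1).$$

*Proof.* Every word satisfies $H\ell(c)=\ln(1/Q(c))-\ln(q/p)Z(c)$, as one checks for single symbols. We have $\mathbb E\ln(1/Q(Y))=nH_S+D_n$. Also $Z(Y)=V_n+r(X_n)$ and $\mathbb EV_n=0$.

The function $r$ is $\mu$-almost everywhere continuous, and $|r(X_n)|\le Cw_n$. It is therefore uniformly integrable by Lemma 1, and Theorem 1 applies. ∎

### C. Binary data compression

For $p=\frac12$, condition (C) says that $\log_2(a/b)$ is irrational. The integral in (9) equals $\ln2$. For these sources, the redundancy of the arithmetic code converges to
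$$\tfrac52-\log_2e\approx1.0573\text{ bits}.$$

### D. Random number generation

The interval algorithm [10] runs in the opposite direction. It tosses a coin with law $(p,q)$ until the code interval of the tosses lies in a source interval of depth $n$. This produces $n$ independent bits with law $(a,b)$. Let $N_n$ be the number of tosses.

**Proposition 5.** Under (C),
$$\mathbb EN_n=\frac{nH_S+1}H+\frac{H_2}{2H^2}+o(1).$$

*Proof.* For an interval $I$, put $\mathcal E(I)=\sum_J\frac{|J|}{|I|}\ln\frac{|I|}{|J|}$, where $J$ runs over the maximal code intervals in $I$. This quantity depends only on the state of $I$. Wald's identity gives
$$H\,\mathbb EN_n=nH_S+\mathbb E\,\mathcal E(X_n).$$
On each side of the split point, successive maximal intervals shrink by a factor of at most $\max(p,q)$. So $\mathcal E$ is bounded, and it is continuous when neither endpoint of $I$ is an endpoint of a code interval. By Theorem 1, it remains to compute $\int\mathcal E\,d\mu$.

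Take a maximal interval $J_{ci}\subset I$ and rescale its parent $J_c$ to $[0,1)$. Then $I$ becomes an interval $I'\subset\mathbb R$ that contains $J_i$ but not $[0,1)$. The measure $du\,d\lambda/\lambda$ becomes $Q(c)\,du'\,d\lambda'/\lambda'$.

For fixed $I'$, the words $c$ that occur are found by prepending symbols until the rescaled unit interval first covers $I'$. With independent symbols of law $(p,q)$, this process stops almost surely. So the weights $Q(c)$ sum to one.

For $|J_i|=t$, the positions of $I'$ of width $\lambda$ have measure $(\lambda-t)^+-(\lambda-1)^+=\int_t^1\mathbf 1\{\lambda>s\}\,ds$. Hence
$$H\int\mathcal E\,d\mu=\sum_{t=p,q}t\int_t^1\!\!\int_s^\infty\frac{\ln(\lambda/t)}{\lambda^2}\,d\lambda\,ds=\sum_{t=p,q}t\Big(\ln\frac1t+\frac12\ln^2t\Big)=H+\frac{H_2}2.\qquad∎$$

For a fair coin, the limiting excess over the entropy is $\frac12+\log_2e\approx1.9427$ tosses. The general bound in [10] is $3$.

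## V. Numerical Results

We evaluate (9) for the example $p=0.3$ of [1]. Condition (C) holds for every $a\ne0.3$. The terms before the integral sum to $0.1318$. The integrand is piecewise constant and decays geometrically, and the integral is $0.6618$. Thus
$$D_\infty(0.3)\approx0.794\text{ nats}\approx1.145\text{ bits}.$$
The bound in [1] is $2.2515$ bits. The value reported there for the optimal code at $n=10$ is $0.1010$ bits.

Proposition 3 can fail without (C), even when $a\ne p$. Take $p=(\sqrt5-1)/2$ and $a=q=p^2$. The state then takes only the values $(0,1)$ and $(p^2,p)$, and $\lambda/\lambda^*=1/p$ in both. So $D_n\approx0.694$ bits for every $n$, whereas (9) gives $1.083$ bits. We do not determine the behavior of $D_n$ for the other pairs in the countable exceptional set.

## Appendix A: Proof of Proposition 1

We show that no nontrivial combination of $U_n$ and $V_n$ can stop fluctuating. A narrow distribution of $\lambda_n$ would force such a combination to concentrate modulo one.

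**Lemma 2.** Let $a\ne p$, $(\theta_1,\theta_2)\ne0$, $\lambda>0$ and $[u,u+\lambda]\subseteq[0,1]$. Then
$$g(x)=\theta_1\tau_a(x)+\theta_2\tau_p(u+\lambda x)/\lambda$$
is not affine on $[0,1]$.

*Proof.* Put $F(t)=(1-t)/\ln(1/t)=\int_0^1t^s\,ds$, which is strictly increasing.

Let $x$ be the split point of $J_c$. Apply (2) to the words $c10^j$ and $c01^j$. As $h\downarrow0$, this gives
$$\tau_p(x+h)-\tau_p(x)=F(p)\,h\ln\tfrac1h+O(h),$$
$$\tau_p(x-h)-\tau_p(x)=F(q)\,h\ln\tfrac1h+O(h).\tag{10}$$
The same holds for $\tau_a$ at $x=a$, with $F(a)$ and $F(b)$.

Now let $x\in(0,1)$ not be a split point. Its expansion is not eventually constant, so $x\in J_{c01}$ for arbitrarily long words $c$. For $h=p^2qQ(c)$, both points $x\pm h$ lie in $J_c$. By (2),
$$\tau_p(x+h)+\tau_p(x-h)-2\tau_p(x)=O(h)\tag{11}$$
along this sequence of values of $h$.

Suppose that $g$ is affine. Split points are dense, so (10) excludes $\theta_1=0$. Consider second differences of $g$ at $x=a$. By (10) and (11), $\theta_2\ne0$ and $u+\lambda a$ is a split point. Comparing the coefficients of $h\ln(1/h)$ on each side gives
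$$\theta_1F(a)+\theta_2F(p)=0,\qquad\theta_1F(b)+\theta_2F(q)=0.$$
Thus $F(a)/F(1-a)=F(p)/F(1-p)$. This ratio is strictly increasing, so $a=p$, a contradiction. ∎

**Lemma 3.** Let $a\ne p$. There are $C,m_0$ such that for every unit vector $\theta$, all $n$ and all $m\ge m_0$, the martingale $M_n=\theta_1U_n+\theta_2V_n$ satisfies
$$m/C\le\mathbb E[(M_{n+m}-M_n)^2\mid\mathcal F_n]\le C(m+w_n^2).$$

*Proof.* The upper bound follows from (3), Lemma 1 and orthogonality of the increments.

For the lower bound, take $g$ from Lemma 2 with $(u,\lambda)=X_n$. Then $M_{n+m}-M_n=g[I_v]-g[0,1]$, where $v$ consists of the next $m$ bits. The variance of this expression is continuous in $(u,\lambda,\theta)$ and nondecreasing in $m$. If it vanished for all $m$, then $g$ would be affine. So it is positive for large $m$.

By Lemma 1, choose $\varepsilon$ and $m_1$ such that $\lambda_{n+m_1}\ge\varepsilon$ has conditional probability at least $\frac12$, whatever the past. The set $\{u\ge0,\ \lambda\ge\varepsilon,\ u+\lambda\le1,\ |\theta|=1\}$ is compact. Hence for some $m_2$, the variance over $m_2$ steps has a positive lower bound on this set. Every stretch of $m_1+m_2$ steps therefore contributes a fixed positive conditional variance. ∎

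The next lemma is a periodic variant of the bounds for controlled martingales in [18]. As there, the proof uses a self-similar supersolution. We write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$.

**Lemma 4.** Fix $0<\nu\le1/10$. Let $0<\sigma\le\min(1,\Delta)$ and $N=\lceil\sigma^{-2}\rceil$. Let $(W_j)_{j\le N}$ be a martingale, and let $G_j$ be events determined at time $j$. Suppose that on $G_j$ we have $|W_{j+1}-W_j|\le\Delta$, and the conditional variance $\sigma_j^2$ of this increment lies in $[10\nu\sigma^2,\sigma^2]$. Then, with $C$ depending only on $\nu$, for all $t$ and all $\eta\ge C\Delta$,
$$\Pr(\|W_N-t\|_{\mathbb T}\le\eta)\le C\eta^{2\nu}+\sum_{j<N}\Pr(G_j^c).$$

*Proof.* We may assume $t=0$ and $\eta\le1$. Put
$$\Phi(x,s)=\frac{s^{1-\nu}}{s+x^2},\qquad s_j=\eta^2+5\sigma^2(N-j).$$
With $y=x^2/(s+x^2)$, differentiation gives
$$s\,\partial_s\Phi=(y-\nu)\Phi,\qquad\tfrac s2\,\partial_x^2\Phi=(1-y)(4y-1)\Phi\le(5y-1)\Phi .$$
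Also $|\partial_x^i\partial_s^k\Phi|\le Cs^{-i/2-k}\Phi$ for $i+k\le3$. The value of $\Phi$ changes by a bounded factor when $x$ moves by at most $\sqrt s$ and $s$ by a factor of at most $2$.

By Taylor's formula, on $G_j$ the conditional expected change of $\Phi(W_j,s_j)$ is at most
$$\frac{\sigma^2\Phi}{s_j}\Big[5(\nu-y)+\frac{\sigma_j^2}{\sigma^2}(5y-1)+O(\Delta/\eta)\Big]\le\frac{\sigma^2\Phi}{s_j}\big[-5\nu+O(\Delta/\eta)\big]\le0 .$$
The same holds for every translate in $x$. Therefore
$$\mathbf 1_{G_0\cap\dots\cap G_{j-1}}\sum_{k\in\mathbb Z}\Phi(W_j-k,s_j)$$
is a nonnegative supermartingale. Its initial value is at most $C$, because $5\le s_0\le11$. Its final value is at least $\eta^{-2\nu}/2$ if all $G_j$ hold and $\|W_N\|_{\mathbb T}\le\eta$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 1.* We may assume that $r$ is small. Let $\mathbf n_n\in\mathbb Z^3$ list the number of input zeros, the number of zeros in $c_n$, and the number of ones in $c_n$. Put
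$$\omega=(\ln(a/b),-\ln p,-\ln q),\qquad e_1=(1,0,0),\qquad e_2=(0,q,-p).$$
Then
$$\omega\cdot\mathbf n_n=\ln\lambda_n-n\ln b,\qquad e_1\cdot\mathbf n_n=U_n+an,\qquad e_2\cdot\mathbf n_n=Z(c_n).$$
The vectors $e_1,e_2,\omega$ have determinant $H$, so they form a basis.

Apply Dirichlet's simultaneous approximation theorem to $\omega_1/\omega_3$ and $\omega_2/\omega_3$, with denominators up to $r^{-1/2}$. It gives a nonzero $\mathbf z\in\mathbb Z^3$ of norm $O(r^{-1/2})$ within $O(r^{1/4})$ of the line $\mathbb R\omega$. By (C), $\mathbf z$ is not on this line. Hence
$$\mathbf z=\rho\,\omega+\zeta(\theta_1e_1+\theta_2e_2),\qquad|\theta|=1,\quad|\rho|\le Cr^{-1/2},\quad0<\zeta\le Cr^{1/4}.$$

Now $\mathbf z\cdot\mathbf n_n$ is an integer. By (3), the event $|\ln\lambda_n-t|\le r$ therefore implies
$$\|\zeta M_n-t'\|_{\mathbb T}\le Cr^{1/2}+C\zeta w_n,\tag{12}$$
where $t'$ is deterministic and $M_n$ is as in Lemma 3.

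Let $m=\lceil\zeta^{-1/4}\rceil$. Apply Lemma 4 to $\zeta M$, observed every $m$ steps and ending at time $n$. Let $G_j$ be the event that $w\le\sqrt m$ at the start of the corresponding block. By Lemma 3 we may take $\sigma^2=C\zeta^2m$, with $\nu$ independent of $r$. By (3) we may take $\Delta=C\zeta m^2\le Cr^{1/8}$. The lemma applies once $n\ge m\lceil\sigma^{-2}\rceil$.

By Lemma 1, the probability that some $G_j$ fails or that $w_n>\sqrt m$ is at most $C\zeta^{-2}e^{-\gamma\sqrt m}\le C\zeta$. Outside this event, the right side of (12) is at most $Cr^{1/8}$. Taking $\eta=Cr^{1/8}$ proves the proposition with $\kappa=\nu/4$. ∎

## Appendix B: Proof of Proposition 2

We use the following form of Bourgain's theorem [13]. It follows from [14, Theorem 1.5], with all energy exponents equal to $\kappa/2$, after rescaling the variables to $[-1,1]$.

> Fix $0<\kappa\le1$, an integer $k>1/\kappa$, and $A,K\ge1$. There are $C,\epsilon>0$ with the following property. Let $|\zeta|\ge1$. Let $Y_1,\dots,Y_{2k}$ be independent with values in $[1/K,K]$, and suppose $\Pr(|Y_i-t|\le r)\le Ar^\kappa$ for all $i$, all $t$ and all $r\ge1/|\zeta|$. Then
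> $$|\mathbb E\,\mathrm e(\zeta Y_1\cdots Y_{2k})|\le C|\zeta|^{-\epsilon}.\tag{13}$$

For bounded $R$ the proposition is trivial, so let $R$ be large. Put $m=\lceil\epsilon_1\ln R\rceil$, with a small constant $\epsilon_1$ chosen below. Take $n$ so large that Proposition 1 holds at times $n$ and $n-m$ for all $r\ge R^{-2}$. This involves only finitely many dyadic values of $r$.

*1) The position is not determined by the width.* Let $v$ consist of the last $m$ input bits, and let $c$ be the word emitted while they are read. With $X_{n-m}=(u,\lambda)$,
$$u_n=\frac{u+\lambda x_v-y_c}{Q(c)},\qquad\lambda_n=\frac{\lambda P(v)}{Q(c)}.$$
Let $\mathcal G$ be generated by $X_{n-m}$, $P(v)$ and $Q(c)$. Then $\lambda_n$ is $\mathcal G$-measurable. Let $(v',c',u_n')$ be a conditionally independent copy of $(v,c,u_n)$ given $\mathcal G$. We claim that for some $\delta_1>0$,
$$\Pr(|u_n-u_n'|\le R^{-1/2})\le CR^{-\delta_1}.\tag{14}$$

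The event $\lambda<e^{-m}$ has probability at most $Ce^{-\gamma m}$. Outside it, $Q(c)\ge\lambda P(v)\ge(\underline a/e)^m$, so $c$ has length at most $Cm$. The pair $(P(v),Q(c))$ then takes at most $Cm^3$ values. Given $X_{n-m}$, each value contributes at most $\bar a^m$ to the probability that $v=v'$.

If $v\ne v'$, then $|x_v-x_{v'}|\ge\underline a^m$. The event in (14) implies
$$|\lambda(x_v-x_{v'})-(y_c-y_{c'})|\le R^{-1/2}.$$
There are at most $e^{Cm}$ quadruples $(v,v',c,c')$. So $\ln\lambda$ lies in one of $e^{Cm}$ deterministic intervals of width $e^{Cm}R^{-1/2}$. By Proposition 1, the probability in (14) is at most
$$Ce^{-\gamma m}+Cm^3\bar a^m+Ce^{Cm}R^{-\kappa/2}.$$
For small $\epsilon_1$, this proves (14).

*2) The resonant frequencies are sparse.* Define
$$\varphi(\xi)=\mathbb E\,\big|\mathbb E[\mathrm e(\xi u_n)\mid\mathcal G]\big|^2=\mathbb E\,\mathrm e(\xi(u_n-u_n'))\in[0,1].$$
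Let $\Gamma$ equal $\lambda_n$ when $\lambda_n\in B$, and an independent uniform variable on $[1/K,1]$ otherwise. By Proposition 1, $\Gamma$ and $1/\Gamma$ satisfy the hypothesis of (13) for $r\ge R^{-2}$.

Fix $k>1/\kappa$. Let $\Lambda=\Gamma_1\cdots\Gamma_k/(\Gamma_{k+1}\cdots\Gamma_{2k})$, formed from fresh independent copies of $\Gamma$. Write $\mathcal B=\{R/K\le|\xi|\le KR\}$. For $\xi\in\mathcal B$, apply (13) with $\zeta=\xi(u_n-u_n')$ outside the event in (14). This gives
$$\mathbb E\varphi(\Lambda\xi)\le CR^{-\delta_1}+C(R^{1/2}/K)^{-\epsilon}\le CR^{-2\delta_2}$$
for some $\delta_2>0$. Put $\mathcal W=\{\xi\in\mathcal B:\varphi(\xi)>R^{-\delta_2}\}$. By Markov's inequality,
$$\sup_{\xi\in\mathcal B}\Pr(\Lambda\xi\in\mathcal W)\le CR^{-\delta_2}.\tag{15}$$

*3) The norm bound.* Conditioning on $\mathcal G$ and applying the Cauchy–Schwarz inequality gives
$$|T_nf(\xi)|^2\le\varphi(\xi)\,\mathbb E|f(\Gamma\xi)|^2.$$
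So $\mathcal B\setminus\mathcal W$ contributes at most $KR^{-\delta_2}\|f\|_2^2$ to the integral in the proposition.

On $\mathcal W$ we use $|T_nf|\le S|f|$, where $Sf(\xi)=\mathbb Ef(\Gamma\xi)$. Regard $S$ as an operator on $L^2(d\xi/|\xi|)$. It is an average of unitary dilations, and $(SS^*)^kf(\xi)=\mathbb Ef(\Lambda\xi)$.

Let $g$ be a unit vector supported on $\mathcal W$. Jensen's inequality for the positive operator $SS^*$ gives
$$\|S^*g\|^{2k}\le\langle g,(SS^*)^kg\rangle\le\int\mathbb E|g(\xi)g(\Lambda\xi)|\,\frac{d\xi}{|\xi|}\le\sup_{\xi\in\mathcal W}\Pr(\Lambda\xi\in\mathcal W).$$
The last step uses $2|xy|\le|x|^2+|y|^2$ and the fact that $\Lambda$ and $1/\Lambda$ have the same law. By (15) and duality,
$$\|\mathbf 1_{\mathcal W}S\|\le CR^{-\delta_2/(2k)}.$$

Only the values of $f$ on $R/K^2\le|\xi|\le KR$ matter. On that set, $d\xi$ and $R\,d\xi/|\xi|$ are comparable. The proposition follows with $\delta=\delta_2/(2k)$. ∎
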